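# Lower Bounds for Direct Least-Change Updates of Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Marwil update the triangular factors of a sparse $n\times n$ Jacobian approximation at a cost proportional to the number $N$ of entries in the factors, but the change in the product is not a least change. This paper asks what that property would cost. The setting is exact arithmetic, with a symmetric sparsity pattern, a fixed pivot order, and a fixed inner-product norm. The update need only be correct to first order in the secant residual, on some open set of factors and steps.

For every pattern of bounded degree and every pivot order, we show that if a least change within the pattern can be made with $\mu$ multiplications and divisions, then a fresh factorization in the same order takes $O(n^\varepsilon(\mu+N))$ operations for every $\varepsilon>0$. For band matrices with half-bandwidth $b\ge4$ and $n\ge b^2$, every secant update of the factors that does not increase the Jacobian error on affine problems has $\mu+n\ge cnb^{\omega-1}$, where $\omega$ is the exponent of matrix multiplication. This matches refactorization up to a factor $b^\varepsilon$, and it excludes cost $O(N)$ unless $\omega=2$.

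**1. Introduction.** Let $F:\mathbf R^n\to\mathbf R^n$ have a sparse Jacobian, and suppose that $F(x)=0$ is to be solved by a secant method. With a current approximation $B=LU$ to the Jacobian, one solves $Bs=-F(x)$ and evaluates $y=F(x+s)-F(x)$. A least-change secant update [11] replaces $B$ by $B+E(s,y-Bs)$, where $E(s,r)$ solves

$$\min\{\|E\|: E\in Z,\ Es=r\}. \tag{1.1}$$

Here $Z$ is a space of sparse matrices with an inner-product norm. The Frobenius norm gives the sparse Broyden update [4], [21]. For full matrices that correction has rank one, and a factorization can be modified in $O(n^2)$ operations [13]. For sparse matrices it usually has high rank.

Dennis and Marwil [10] took the view that the old factors are then of little help in finding the new ones. They proposed to keep $L$ and apply the sparse Broyden update to $U$, which costs about as much as a pair of triangular solves. The price appears in their Lemma 3.6. On an affine problem, (1.1) never increases the error in the Jacobian, whereas their estimate has an extra term that persists as the iterates converge. Their convergence proof controls this term by restarting.

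It is natural to look for a better direct update, perhaps one changing both factors, that keeps the low cost and recovers the least-change property. We show that even first-order agreement with (1.1), on an open set of factors and steps, is about as expensive as refactoring. Theorem 3.6 proves this up to a factor $n^\varepsilon$, counting the cost of the solves, for every symmetric pattern of bounded degree and every pivot order. Theorem 4.3 shows that, for band matrices with $n\ge b^2$, merely avoiding an increase of the error in a fixed inner-product norm is as expensive, up to a factor $b^\varepsilon$.

One case of the question is easy. A routine that factors the sparse Broyden update exactly, for all data, can rebuild any matrix with nonzero principal minors from the identity, using one call for each column group of Curtis, Powell and Reid [9]. That argument fails for an update which is only accurate to first order. For band matrices it also loses a factor $2b+1$, which is the whole saving in question.

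Lower bounds for sparse factorization go back to George [12], Hoffman, Martin and Rose [14], and Lipton, Rose and Tarjan [16], who count the operations of Gaussian elimination. For unrestricted algorithms on full matrices, Bunch and Hopcroft [6] and Baur and Strassen [1] relate factorization and the determinant to matrix multiplication, and we borrow the differentiation technique of [1]. Curticapean and Wang [8] recently reduced full determinants to weighted matching counts on planar graphs, a problem solved by nested dissection. Conditional bounds for maintaining a full inverse are given in [3]. In the other direction, Solomonik [23] factors matrices of treewidth $\tau$ in about $n\tau^{\omega-1}$ operations. We know of no earlier lower bound for least-change updates of sparse factors that holds for unrestricted algorithms.

Section 2 describes the factorization method with which updates will be compared. Section 3 proves that updates cannot do much better, and Section 4 treats band and grid problems.

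**2. A Block Doolittle Method.** Let $G$ be a graph on $\{1,\dots,n\}$, $n\ge2$, with all degrees at most $\Delta$, where $\Delta\ge1$. Write $Z(G)$ for the real matrices whose off-diagonal entries vanish outside the edges of $G$. Pivots are taken on the diagonal in the order $1,\dots,n$. The numbering is arbitrary, so every symmetric reordering is covered.

The *filled graph* $G^+$ is the smallest graph containing $G$ in which the higher-numbered neighbors of each vertex are mutually adjacent. Put $N=\dim Z(G^+)$. Let $\mathfrak L$ and $\mathfrak U$ be the unit lower triangular and the upper triangular members of $Z(G^+)$. Their products lie in $Z(G^+)$, and every member of $Z(G^+)$ with nonzero leading principal minors is such a product.

Let $R_k$ be the set of neighbors of $k$ in $G^+$ that precede $k$. The Doolittle decomposition of $B$ consists in forming

$$b_{kk'}-\sum_{j\in R_k\cap R_{k'}}l_{kj}u_{jk'}, \tag{2.1}$$

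which equals $u_{kk'}$ for $k\le k'$ and $l_{kk'}u_{k'k'}$ for $k>k'$. We shall group these terms into full rectangular products. Put

$$h=1+\lfloor\log_2n\rfloor,\qquad m=2\Delta h.$$

LEMMA 2.1. *There is a family of vertex sets, called blocks, with the following properties.*

(a) *Each block has $2^\lambda$ elements for some level $\lambda$, $0\le\lambda<h$. Two blocks are nested or disjoint. A block of positive level is a union of blocks of level $1$.*

(b) *Each $R_k$ is a disjoint union of blocks, at most $m$ of each level.*

*Proof.* In the elimination forest, the parent of $j$ is its first higher-numbered neighbor in $G^+$. By the row subtree theorem [17], $k$ is an ancestor of each $j<k$ adjacent to it in $G$, and $R_k$ is the union of the paths from these $j$ up to, but excluding, $k$. After overlaps are removed, $R_k$ is a disjoint union of at most $\Delta$ ascending paths.

Following [22], join every nonleaf vertex to one child with the largest subtree. These edges divide the forest into *heavy paths*. Ascending any other edge at least doubles the size of the subtree. Hence an ascending path meets at most $h$ heavy paths, each in an interval.

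Number the vertices of each heavy path consecutively, and take as blocks the intervals $\{i2^\lambda+1,\dots,(i+1)2^\lambda\}$ that fit in it. This gives (a). Every interval is the disjoint union of its maximal blocks, at most two of each level, which gives (b). ∎

Fix these decompositions. For a block $\sigma$, let $K_\sigma$ be the set of $k$ whose decomposition of $R_k$ uses $\sigma$. Square brackets will denote submatrices.

*Block Doolittle Algorithm.* Place $B$ in a working array. For $j=1,\dots,n$, do the following.

(1) Read row $j$ of $U$ from the array. Obtain column $j$ of $L$ by dividing the entries below the diagonal by $u_{jj}$.

(2) For each block $\sigma$ with $\max\sigma=j$ and each block $\sigma'\supseteq\sigma$, subtract $L[K_\sigma,\sigma]\,U[\sigma,K_{\sigma'}]$ from the positions $K_\sigma\times K_{\sigma'}$.

(3) For each such pair with $\sigma'\ne\sigma$, also subtract $L[K_{\sigma'},\sigma]\,U[\sigma,K_\sigma]$ from the positions $K_{\sigma'}\times K_\sigma$.

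To state the cost we recall some standard material [7, Chapters 14, 15, 20]. The *rank* $\operatorname{rk}T$ of a trilinear form is the least number of products of three complex linear forms whose sum is $T$. The *border rank* $\operatorname{brk}T$ is the least $q$ such that $T$ is a limit of forms of rank at most $q$. Neither increases under linear substitutions in the three arguments. The condition $\operatorname{brk}T\le q$ is defined by polynomial equations in the coefficients of $T$. By Bini's theorem [2],

$$\lim_{p\to\infty}(\operatorname{rk}T^{\otimes p})^{1/p}\le\operatorname{brk}T. \tag{2.2}$$

Let $\langle a,b,c\rangle$ be the form $\operatorname{tr}(XYW)$ on matrices of sizes $a\times b$, $b\times c$, $c\times a$. Let $\rho(a,b,c)$ be the limit in (2.2) for this form, with $\rho=0$ if $abc=0$. The function $\rho$ is symmetric and nondecreasing. For positive arguments,

$$\rho(a,a,a)=a^\omega,\qquad bc\le\rho(a,b,c)\le abc,\qquad \rho(aa',bb',cc')\le a'b'c'\rho(a,b,c).$$

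The last inequality gives

$$\rho(a',b',c')\ge\frac{a'b'c'}{8abc}\,\rho(a,b,c)\quad\text{for } a'\le a,\ b'\le b,\ c'\le c. \tag{2.3}$$

The next lemma is also standard; part (a) is a form of Schönhage's inequality [20]. Appendix 1 contains a short proof. Throughout, $C$ is an absolute constant and $C_\varepsilon$ depends only on $\varepsilon>0$.

LEMMA 2.2. (a) *A direct sum of $q$ copies of $\langle a,b,c\rangle$ has border rank at least $q\rho(a,b,c)$.*

(b) *If all dimensions are at most $n$, then*

$$\sum_\nu\rho(a_\nu,b_\nu,c_\nu)\le8h^3\operatorname{brk}\bigoplus_\nu\langle a_\nu,b_\nu,c_\nu\rangle.$$

(c) *If $a,b,c\le n$, real matrices of sizes $a\times b$ and $b\times c$ can be multiplied in $C_\varepsilon n^\varepsilon\rho(a,b,c)$ arithmetic operations.*

Summing over nested pairs of blocks, define

$$\Phi=\sum_{\sigma\subseteq\sigma'}\rho(|\sigma|,|K_\sigma|,|K_{\sigma'}|). \tag{2.4}$$

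THEOREM 2.3. *The block Doolittle algorithm factors every $B\in Z(G^+)$ with nonzero leading principal minors in at most $C_\varepsilon n^\varepsilon(\Phi+N)$ arithmetic operations.*

*Proof.* An index $j\in R_k\cap R_{k'}$ lies in exactly one block of the decomposition of $R_k$ and exactly one of the decomposition of $R_{k'}$. These two blocks are nested, and the smaller lies in $R_k\cap R_{k'}$. Thus $l_{kj}u_{jk'}$ is subtracted from position $(k,k')$ exactly once. This happens after its factors are known and before stage $\min(k,k')$. Nothing else is subtracted, so the algorithm evaluates (2.1).

Step (1) uses at most $N$ divisions in all. Lemma 2.2(c) bounds the cost of the products, and $bc\le\rho(a,b,c)$ bounds the number of subtractions. ∎

**3. The Cost of Updating.** The aim of this section is to bound $\Phi$ by the cost of an update (Theorem 3.6). We first specify the updates. Next we show that an update yields information about the diagonal of $B^{-1}$. We then place many independent matrix products in that diagonal. The proofs of Lemma 3.3 and Theorem 3.6 are deferred to Appendix 1.

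An *updating algorithm* is a finite branching program that uses the four arithmetic operations and sign tests on real numbers. Its structure and its constants may depend on the pattern, the pivot order, and the norm. It receives $L\in\mathfrak L$, $U\in\mathfrak U$, the product $B=LU$, and vectors $s,y$. It returns $L_+\in\mathfrak L$ and $U_+\in\mathfrak U$. Its *cost* $\mu$ is the largest number of multiplications and divisions on any branch. Additions, subtractions, tests, and multiplications by constants are free. A direct update does not normally have $B$ available, so supplying it strengthens the lower bounds.

Let $H$ be a subgraph of $G^+$ on the same vertices, and take $Z=Z(H)$ in (1.1), with any fixed inner product. The principal choices are $H=G$ and $H=G^+$. The correction $E(s,r)$ exists whenever $s$ has no zero component.

*Definition* 3.1. An updating algorithm is *least-change to first order* if the following holds on some nonempty open set $\mathcal O\subset\mathfrak L\times\mathfrak U\times\mathbf R^n$ of triples $(L,U,s)$ with $U$ nonsingular and no component of $s$ zero. For every triple in $\mathcal O$ and every $r\in\mathbf R^n$, the algorithm is defined at $y=Bs+tr$ for all small $t>0$, and

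$$L_+U_+=B+tE(s,r)+o(t)\qquad(t\downarrow0). \tag{3.1}$$

No uniformity is required in (3.1). The set $\mathcal O$ may be an arbitrarily small neighborhood of well-conditioned data.

We regard a third derivative $D^3f$ as a trilinear form. The following lemma combines arguments from [1] and [24].

LEMMA 3.2. *Suppose a rational function $f$ can be evaluated without branching at cost $q$. Then $\operatorname{brk}D^3f\le6q$ wherever $f$ is regular.*

*Proof.* By the Baur–Strassen theorem [1], all first partial derivatives of $f$ can be evaluated together at cost at most $3q$. Take a point where that program is defined.

The Hessian of a product $uv$ is a linear combination of the Hessians of $u$ and $v$ and the matrix $\nabla u\nabla v^T+\nabla v\nabla u^T$. For a quotient $w=u/v$, differentiation of $u=wv$ gives the same conclusion with $\nabla w$ in place of $\nabla u$. By induction, the Hessians of all computed quantities lie in the span of $6q$ matrices of rank at most one. This includes the Hessians of the partial derivatives of $f$, so $\operatorname{rk}D^3f\le6q$ at the point. Such points are dense, and the result follows by continuity. ∎

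Call a linear space $\mathcal V$ of pairs $(L',U')$ *flat* if, for each of its pairs, $L'$ and $U'$ are strictly lower and strictly upper triangular members of $Z(G^+)$ with $L'U'=0$. The product $(L-L')(U-U')$ is then an affine function on $\mathcal V$. It can be formed at no cost, so along a flat space an algorithm gains nothing from being given $B$.

LEMMA 3.3. *Suppose an algorithm of cost $\mu$ is least-change to first order. Let $S$ be a set of vertices no two of which are adjacent in $H$, and let $\mathcal V$ be flat. For every $L\in\mathfrak L$ and every nonsingular $U\in\mathfrak U$, the function*

$$\psi(L',U')=\sum_{i\in S}e_i^T(U-U')^{-1}(L-L')^{-1}e_i \tag{3.2}$$

*on $\mathcal V$ satisfies $\operatorname{brk}D^3\psi(0)\le6(\mu+n)$.*

*Definition* 3.4. A *layout* consists of wires and stations. The *wires* are disjoint increasing paths in $G^+$, possibly single vertices, whose first vertices are pairwise nonadjacent in $H$. The *stations* are quadruples $(A_\nu,A'_\nu,P_\nu,Q_\nu)$ of nonempty vertex sets satisfying the following conditions.

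(a) $|A_\nu|=|A'_\nu|$, and $A_\nu\cup A'_\nu\subseteq R_k$ for all $k\in P_\nu\cup Q_\nu$.

(b) All the sets $A_\nu,A'_\nu,P_\nu$ are pairwise disjoint and are disjoint from $Q=\bigcup Q_\nu$.

(c) The vertices of each $A_\nu$ lie on $|A_\nu|$ different wires. No wire meets any $A'_\nu$, $P_\nu$, or $Q_\nu$.

(d) If $\nu\ne\nu'$ and some wire meets both $A_\nu$ and $A_{\nu'}$, then $Q_\nu\cap Q_{\nu'}=\emptyset$.

THEOREM 3.5. *If an algorithm of cost $\mu$ is least-change to first order, then every layout satisfies*

$$\operatorname{brk}\bigoplus_\nu\langle|A_\nu|,|P_\nu|,|Q_\nu|\rangle\le6(\mu+n).$$

*Proof.* Put $P=\bigcup P_\nu$. Given variable matrices $X_\nu,Y_\nu,W_\nu$, define $M$ by

$$\begin{gathered}
M[A_\nu,P_\nu]=M[A'_\nu,P_\nu]=X_\nu,\qquad M[P_\nu,Q_\nu]=Y_\nu,\\
M[Q_\nu,A_\nu]=W_\nu,\qquad M[Q_\nu,A'_\nu]=-W_\nu,
\end{gathered}$$

with zeros elsewhere. By (b), these positions are distinct and off the diagonal. By (a), they lie in $G^+$. For $Y_\nu$ this holds because $P_\nu\cup Q_\nu$ consists of higher-numbered neighbors of a single vertex.

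Let $L'$ and $U'$ be the lower and upper parts of $M$. The $X_\nu$ lie in $U'$ and the $W_\nu$ lie in $L'$. Hence the columns of $L'$ indexed by $P$ and the rows of $U'$ indexed by $Q$ vanish. In the product $L'U'$, only the indices in $A_\nu$ and $A'_\nu$ contribute, and they give $W_\nu X_\nu-W_\nu X_\nu=0$. These pairs $(L',U')$ therefore form a flat space.

Let $\Omega$ have the entry $1$ in position $(j,k)$ when $k$ immediately follows $j$ on a wire, and zeros elsewhere. We apply Lemma 3.3 with $L=I-\Omega^T$, $U=I-\Omega$, and $S$ the set of first vertices of the wires.

Consider a wire with first vertex $i$ and indicator vector $g$, so that $g^T(I-\Omega)=e_i^T$. Put $x^T=g^TU'$ and $w=L'g$. Then $x$ and $L'w$ are supported in $P$, while $w$ and $x^TU'$ are supported in $Q$. No wire meets $P\cup Q$, and multiplying out verifies that

$$e_i^T(U-U')^{-1}=g^T+x^T+x^TU',\qquad (L-L')^{-1}e_i=g+w+L'w.$$

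By the supports just noted, the product of these two vectors is $g^Tg+x^TMw$. By (c) and (d), $x^TMw$ is the sum of the diagonal entries $(X_\nu Y_\nu W_\nu)_{jj}$ over the vertices $j\in A_\nu$ that lie on this wire. Summing over the wires gives

$$\psi=\text{constant}+\sum_\nu\operatorname{tr}(X_\nu Y_\nu W_\nu).$$

Restrict the three arguments of $D^3\psi(0)$ to the $X$, $Y$, and $W$ variables, respectively. The result is the stated direct sum. ∎

The products in the block Doolittle algorithm can be thinned out to form layouts. This leads to the main result.

THEOREM 3.6. *Let $G$ have degrees at most $\Delta$ and any numbering of its vertices. Let $H\subseteq G^+$ have chromatic number $\chi$, and fix any inner product on $Z(H)$. If an algorithm of cost $\mu$ is least-change to first order, then*

$$\Phi\le C\chi\Delta h^6(\mu+N).$$

*Consequently, every matrix in $Z(G^+)$ with nonzero leading principal minors can be factored in the same pivot order with at most*

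$$C_\varepsilon\chi\Delta\,n^\varepsilon(\mu+N)$$

*arithmetic operations. For $H=G$ one has $\chi\le\Delta+1$.*

Conversely, the sparse Broyden correction can be added to $B$ in $O(N)$ operations, and the result can be factored by Theorem 2.3. Thus, for the sparse Broyden update on patterns of bounded degree, the least possible value of $\mu+N$ is $\Phi+N$, within a factor $C_\varepsilon n^\varepsilon$.

**4. Band and Grid Problems.** Theorem 3.6 loses too much when $H$ has large cliques, as it does for a wide band or when corrections may occupy the fill. Longer wires remove this loss in two standard cases. The test problems in [10] are banded, and we begin with that case.

THEOREM 4.1. *Let $G=G^+$ join $i$ and $j$ when $0<|i-j|\le b$, where $b\ge4$ and $n\ge b^2$. For every $H\subseteq G^+$ and every inner product on $Z(H)$, an algorithm that is least-change to first order has*

$$\mu+n\ge\frac{n}{12b}\left\lfloor\frac b4\right\rfloor^\omega. \tag{4.1}$$

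*Proof.* Put $a=\lfloor b/4\rfloor$, and cut the indices into $\lfloor n/(4a)\rfloor$ consecutive slices of length $4a$, ignoring any remainder. For $1\le i\le a$, let wire $i$ consist of the $i$th vertex of each slice from number $2i-1$ onward. Successive vertices of a wire are $4a\le b$ apart. First vertices of different wires are at least $8a+1>b$ apart.

Divide each slice from number $2a-1$ onward into consecutive quarters $A,A',P,Q$. This is a layout. The number of its stations is

$$\left\lfloor\frac n{4a}\right\rfloor-2a+2\ge\frac nb-\frac b2\ge\frac n{2b}.$$

Now apply Theorem 3.5 and Lemma 2.2(a). ∎

THEOREM 4.2. *Let $G$ be the nearest-neighbor grid on $\{1,\dots,2^p-1\}^d$, with $p,d\ge2$. Suppose that, as in nested dissection, the hyperplane $x_1=2^{p-1}$ is numbered last and each vertex with all coordinates odd precedes its neighbors. For every $H\subseteq G^+$ and every inner product on $Z(H)$, an algorithm that is least-change to first order has*

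$$\mu+n\ge\tfrac16\left\lfloor2^{(p-1)(d-1)-2}\right\rfloor^\omega. \tag{4.2}$$

*Proof.* Any two vertices of the hyperplane are joined in $G$ by a path whose interior vertices precede both. Repeatedly bypassing the lowest interior vertex shows that the two are adjacent in $G^+$. A vertex $k$ with all coordinates odd has $R_k=\emptyset$ by the row subtree theorem, so no two such vertices are adjacent in $G^+$.

The hyperplane has $2^{(p-1)(d-1)}$ vertices whose remaining coordinates are odd. Among them choose four sets $A,A',P,Q$, in increasing order, each of size $\lfloor2^{(p-1)(d-1)-2}\rfloor$. If this size is zero there is nothing to prove. Otherwise the wires $(x-e_1,x)$, $x\in A$, complete a layout with one station, and Theorem 3.5 and Lemma 2.2(a) apply. ∎

Table 1 compares these bounds with the cost of factorization by fast matrix multiplication [6], [16]. Constant factors are omitted.

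| Pattern | Size $N$ of the factors | Lower bound for $\mu+n$ | Fresh factorization |
|---|---|---|---|
| Band, $n\ge b^2$ | $nb$ | $nb^{\omega-1}$ | $nb^{\omega-1+\varepsilon}$ |
| Square grid, nested dissection | $n\log n$ | $n^{\omega/2}$ | $n^{\omega/2+\varepsilon}$ |
| Cubic grid, nested dissection | $n^{4/3}$ | $n^{2\omega/3}$ | $n^{2\omega/3+\varepsilon}$ |

TABLE 1

Since $H=G^+$ is now allowed, the least-change hypothesis can be replaced by a hypothesis on the growth of the error.

THEOREM 4.3. *Let $G$ be as in Theorem 4.1 or 4.2. Fix an inner-product norm on $Z(G^+)$, a number $\delta>0$, and an open set $\mathcal O$ as in Definition 3.1. Suppose that for each $(L,U,s)\in\mathcal O$, each $r$, and all small $t>0$, an algorithm given $y=Bs+tr$ returns factors whose product $B_+$ satisfies $B_+s=y$ and*

$$\|B_+-J\|\le\|B-J\|+o(t), \tag{4.3}$$

*uniformly over $J\in Z(G^+)$ with $Js=y$ and $\|J-B\|\le\delta$. Then its cost satisfies (4.1) or (4.2), respectively.*

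*Proof.* Take $H=G^+$, and write $B_+=B+tE+D$ with $E=E(s,r)$. Then $D\in Z(G^+)$ and $Ds=0$, so $D$ is orthogonal to $E$. If $D\ne0$, choose

$$J=B+tE-\frac{\delta}{2}\frac{D}{\|D\|}.$$

We have $Js=y$ and

$$\|B_+-J\|=\frac\delta2+\|D\|,\qquad \|B-J\|=\Big(\frac{\delta^2}4+t^2\|E\|^2\Big)^{1/2}\le\frac\delta2+\frac{t^2\|E\|^2}{\delta}.$$

For small $t$ this $J$ is allowed in (4.3), which gives $\|D\|=o(t)$. The algorithm is therefore least-change to first order. ∎

For bands, the matrices $J$ in (4.3) are exactly the nearby banded Jacobians of affine problems consistent with the data. For grids, the hypothesis also includes Jacobians with entries in the fill.

The usual bounded deterioration inequality [5] allows extra terms proportional to the distance of the iterates from the solution. If an update is unchanged when $s$ and $y$ are scaled together, that distance can be sent to zero on an affine problem. In a fixed norm the inequality then gives (4.3) with no error term.

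The term $o(t)$ cannot be weakened to $O(t)$ if $\omega>2$. The update (2.2) of [10] satisfies the secant equation on $\mathcal O$, changes $B$ by $O(t)$, and costs $O(N)$.

**5. Conclusion.** The results mark a limit on improving the method of [10]. Unless $\omega=2$, no secant update of band factors with cost $O(N)$ can avoid first-order deterioration on an open set of data in a fixed inner-product norm. This includes the norm $\|L_0^{-1}\cdot\|_F$ used in [10], with $L_0$ held fixed. For patterns of bounded degree, no pivot order makes a first-order least change within the pattern substantially cheaper than refactoring.

The bounds are asymptotic and concern exact arithmetic. The best bounds on $\omega$ known to us are $2\le\omega\le9/4$ [19]. If $\omega=2$, the comparison with factorization remains true, but both tasks have nearly linear cost in $N$ on the problems of Table 1.

The results do not show that restarts are necessary for convergence. They do not cover methods that measure the change in the factors or their inverses, such as those of Johnson and Austria [15] and Martínez [18], or norms that vary with $B$ or $J$. Nor do they cover methods that find the next step iteratively without producing new factors.

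**Appendix 1.** We prove Lemma 2.2, Lemma 3.3, and Theorem 3.6.

*Proof of Lemma* 2.2. (a) Write $qT$ for the direct sum of $q$ copies of $T=\langle a,b,c\rangle$, and put $e=\lceil\operatorname{rk}(qT)/q\rceil$. Since $\operatorname{rk}(qT)\ge q$, we have $e\le2\operatorname{rk}(qT)/q$.

The form $q(T^{\otimes(p+1)})=(qT)\otimes T^{\otimes p}$ is obtained by linear substitutions from $qe$ copies of $T^{\otimes p}$. By induction, $\operatorname{rk}(q(T^{\otimes p}))\le qe^p$. Hence

$$\rho(a,b,c)\le e\le2\operatorname{rk}(qT)/q.$$

Apply this with $T^{\otimes p}=\langle a^p,b^p,c^p\rangle$ and $q^p$ in place of $T$ and $q$. We obtain

$$(q\rho(a,b,c))^p\le2\operatorname{rk}\big((qT)^{\otimes p}\big),$$

and (2.2) finishes the proof.

(b) Round every dimension down to a power of two. This reduces each $\rho$ by a factor of at most $8$ and leaves at most $h^3$ different shapes. Apply (a) to the summands of each shape.

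(c) Fix an integer $d\ge4/\varepsilon$, and put $p=\lceil(\log_2n)/d\rceil$. Pad each dimension to the next power of $2^p$. The new dimensions are $2^{ip},2^{jp},2^{kp}$ with $0\le i,j,k\le d$, and $\rho$ has grown by a factor of at most $2^{3p}$.

For each of the finitely many triples $(i,j,k)$, put $\rho_0=\rho(2^i,2^j,2^k)$. Choose $p_0$ so that $\langle2^i,2^j,2^k\rangle^{\otimes p_0}$ has rank at most $(3\rho_0/2)^{p_0}$. The rank is at least the number of entries in each of the three matrices, so recursive use of this bilinear algorithm forms the padded product in

$$O\big(p(3\rho_0/2)^p\big)=O(2^p\rho_0^p)$$

operations. Complex arithmetic costs only a constant factor. Since $\rho_0^p\le2^{3p}\rho(a,b,c)$ and $2^{4p}\le16n^\varepsilon$, the result follows. ∎

*Proof of Lemma* 3.3. For $z=(L',U')$ in a flat space, put

$$B_z=(L-L')(U-U'),\qquad \psi_E(z)=\operatorname{tr}(B_z^{-1}E).$$

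We prove

$$\operatorname{brk}D^3\psi_E(0)\le6(\mu+n) \tag{A.1}$$

for every flat space, first for data accepted by the algorithm, then for all factors, and finally for the diagonal matrix $E$ that gives (3.2).

Part 1: Data in $\mathcal O$. Let $\Pi$ be the Frobenius projection onto $Z(H)$. Define the invertible operator $\Gamma$ on $Z(H)$ by $(\Gamma A,D)=(A,D)_F$, where the left side is the given inner product. Fix $(L,U,s)\in\mathcal O$ and $v\in\mathbf R^n$, and set

$$E=\Gamma\Pi(vs^T). \tag{A.2}$$

If $D\in Z(H)$ and $Ds=0$, then $(E,D)=v^TDs=0$. Thus $E$ solves (1.1) for $r=Es$.

For small $z$, run the algorithm on $L-L'$, $U-U'$, $B_z$, $s$, and $y=B_zs+tEs$. By flatness, all these inputs are affine in $(z,t)$. Since $\det B_z=\det U$, relation (3.1) gives

$$f(z,t):=\frac1t\left(\frac{\det U_+}{\det U}-1\right)\longrightarrow\psi_E(z)\qquad(t\downarrow0). \tag{A.3}$$

On each branch, the computed quantities and $f$ are rational functions of $(z,t)$, up to the first division by the zero function if there is one. There are finitely many of these functions. Write each nonzero one as $t^e p(z,t)/q(z,t)$, where neither $p(z,0)$ nor $q(z,0)$ is the zero polynomial. Choose $z_0$, arbitrarily near $0$, at which none of these polynomials vanishes.

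For $z$ near $z_0$ and small $t>0$, all signs are constant, so a single branch is followed. It has no division by zero, because the algorithm is defined at $z_0$ for small $t$. On this branch either $f=0$, or the finite limit (A.3) forces its exponent $e$ to be nonnegative. In both cases $f$ extends analytically to a neighborhood of $(z_0,0)$, with $f(z,0)=\psi_E(z)$.

For fixed $t>0$, the function $f(\cdot,t)$ is evaluated at cost at most $\mu+n$, since $\det U_+$ is the product of $n$ outputs. Lemma 3.2 gives $\operatorname{brk}D_z^3f(z_0,t)\le6(\mu+n)$. Letting $t\downarrow0$ and then $z_0\to0$ proves (A.1) for these data.

Part 2: Arbitrary factors and steps. With $E$ given by (A.2), the coefficients of $D^3\psi_E(0)$ are rational in $(L,U,s,v)$, with powers of $\det U$ as denominators. The polynomial equations expressing (A.1) hold on the open set $\mathcal O\times\mathbf R^n$. They therefore hold for all $L,s,v$ and all nonsingular $U$.

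Now let $s$ be the indicator vector of $S$, and let $v$ be supported in $S$. Since $S$ contains no edge of $H$, we have $\Pi(vs^T)=\operatorname{diag}(v)$, and $E[S,S]$ is diagonal. The map from $v$ to the diagonal of $E[S,S]$ has the matrix

$$\big(e_ie_i^T,\Gamma(e_je_j^T)\big)_F=\big(\Gamma(e_ie_i^T),\Gamma(e_je_j^T)\big),\qquad i,j\in S,$$

which is positive definite. Choose $v$ so that $E[S,S]=I$. For this fixed $E$, (A.1) holds for every $L$, every nonsingular $U$, and every flat space.

Part 3: Removal of the other entries of $E$. Let $\Theta$ be diagonal, with entries $1$ on $S$ and $\theta>0$ elsewhere. The map

$$(L,U)\longmapsto(\Theta^{-1}L\Theta,\ \Theta^{-1}U\Theta^{-1})$$

preserves $\mathfrak L\times\mathfrak U$ and carries flat spaces to flat spaces. It replaces $B_z$ by $\Theta^{-1}B_z\Theta^{-1}$, and hence replaces $\psi_E$ by $\psi_{\Theta E\Theta}$. By Part 2, (A.1) holds for $\Theta E\Theta$. As $\theta\to0$, this matrix tends to $\sum_{i\in S}e_ie_i^T$, for which $\psi_E$ is the function (3.2). The bound on border rank passes to the limit. ∎

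*Proof of Theorem* 3.6. Fix levels $\lambda\le\lambda'$. Consider the nonzero terms of (2.4) in which $\sigma$ has level $\lambda$ and $\sigma'$ has level $\lambda'$. The blocks $\sigma$ are disjoint, and each determines its $\sigma'$.

Part 1: Thin products. If $\lambda=0$, the term for $\sigma$ is at most $|K_\sigma||K_{\sigma'}|$. Each pair $(k,k')\in K_\sigma\times K_{\sigma'}$ is one of the $N$ positions of $Z(G^+)$, because $R_k\cap R_{k'}\ne\emptyset$. Each $k$ belongs to at most $m$ of the sets $K_\sigma$. The terms therefore sum to at most $mN$.

If $\lambda\ge1$, the terms with $|K_\sigma|=|K_{\sigma'}|=1$ sum to at most $\sum|\sigma|\le n$. Let $\Sigma$ be the sum of the remaining terms.

Part 2: A random layout. Fix a proper coloring of $H$ with $\chi$ colors. Make the following choices uniformly and independently.

(1) Choose one color.

(2) Assign each vertex to one of three classes $V_1,V_2,V_3$.

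(3) For each $k$, select one of the blocks of level $\lambda$ in the decomposition of $R_k$, if there are any.

Each block $\sigma$ occurring in $\Sigma$ is a union of blocks $\{i,i'\}$ of level $1$, written with $i<i'$. Put $i$ in $A_\sigma$ and $i'$ in $A'_\sigma$ when $i$ has the chosen color and both vertices lie in $V_1$. Put

$$P_\sigma=\{k\in K_\sigma\cap V_2: k\text{ selected }\sigma\},\qquad Q_\sigma=K_{\sigma'}\cap V_3.$$

Discard the quadruples having an empty member. Make each vertex of each remaining $A_\sigma$ a wire by itself.

This is a layout. The wires have a single color, so they are nonadjacent in $H$. Condition (a) holds because $\sigma\subseteq R_k$ for $k\in K_\sigma\cup K_{\sigma'}$. Conditions (b) and (c) follow from choices (2) and (3) and the disjointness of the blocks $\sigma$. Condition (d) is vacuous. By Theorem 3.5 and Lemma 2.2(b), every outcome satisfies

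$$\sum_\sigma\rho(|A_\sigma|,|P_\sigma|,|Q_\sigma|)\le48h^3(\mu+n). \tag{A.4}$$

Part 3: The expected size. Fix $\sigma$. It contains $|\sigma|/2$ pairs $\{i,i'\}$. Since $K_\sigma$ and $K_{\sigma'}$ are not both singletons, at least half of the pairs $(k,k')\in K_\sigma\times K_{\sigma'}$ have $k\ne k'$. For such a pair, the vertices $i,i',k,k'$ are distinct. The probability that $i\in A_\sigma$, $k\in P_\sigma$, and $k'\in Q_\sigma$ is then at least $1/(81\chi m)$. Hence

$$\mathbf E\big(|A_\sigma||P_\sigma||Q_\sigma|\big)\ge\frac{|\sigma||K_\sigma||K_{\sigma'}|}{324\chi m}.$$

By (2.3), the left side of (A.4) has expectation at least $\Sigma/(2592\chi m)$. It follows that

$$\Sigma\le C\chi mh^3(\mu+n).$$

There are at most $h^2$ pairs of levels, $m=2\Delta h$, and $n\le N$. Together with Part 1, this gives $\Phi\le C\chi\Delta h^6(\mu+N)$. The bound for factorization follows from Theorem 2.3, applied with $\varepsilon/2$. ∎
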